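\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\pO}{{\partial\Omega}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Minimizers of Weighted Steklov Eigenvalues:\\ Bang--Bang Property and Finite Perimeter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35P15, 49R05, 49Q20, 35R35}
\keywords{Steklov eigenvalue problem, spectral optimization, bang--bang density, finite perimeter}

\begin{abstract}
We consider the minimization of the $k$th Steklov eigenvalue of a bounded domain $\Omega\subset\R^N$ over boundary densities with given bounds and given mass. Kao and Mohammadi showed that at least one minimizer is bang--bang, with a measurable high-density set. We prove that on a $C^3$ domain every local minimizer is bang--bang and that its high-density set has finite perimeter. This holds in all dimensions, for all $k$, and for eigenvalues of any multiplicity. In the plane, the optimal set is therefore a finite union of arcs. For Lipschitz domains we give a necessary and sufficient condition for all local minimizers to be bang--bang; it is satisfied by planar domains and by polyhedra. Finally, we determine the minimizers on the ball for infinitely many $k$ when the heavy material is scarce. They are single spherical caps.
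\end{abstract}

\maketitle

\section{Introduction}

A classical question of optimal design is how to arrange two materials so that a chosen frequency of a vibrating body is as low as possible. Krein \cite{Krein} answered it for all frequencies of a string. For membranes the optimal arrangement is rarely explicit, and one asks instead whether the materials mix, whether symmetry is preserved, and how regular the interface is \cite{CGIKO,CKT,Friedland}. When the mass is carried by the boundary, the relevant spectrum is that of the Steklov problem, for which we refer to the surveys \cite{CGGS,GP}.

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded connected Lipschitz domain. Given a bounded density $\rho\ge0$ on $\pO$, $\rho\not\equiv0$, consider
\begin{equation}\label{eq:pde}
\begin{cases}
\Delta u=0&\text{in }\Omega,\\
\partial_{\mathbf n}u=\lambda\rho u&\text{on }\pO,
\end{cases}
\end{equation}
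in the weak sense. The eigenvalues $0=\lambda_0(\rho)<\lambda_1(\rho)\le\lambda_2(\rho)\le\cdots$ are given by
\begin{equation}\label{eq:minmax}
\lambda_k(\rho)=\min_{\substack{V\subset H^1(\Omega)\\ \dim V=k+1}}\ \max_{0\ne v\in V}\frac{\int_\Omega|\nabla v|^2\,dx}{\int_\pO\rho v^2\,dS},
\end{equation}
where a quotient with zero denominator is $+\infty$. For $k\ge1$, our subject is the problem
\begin{equation}\label{eq:min}
\min_{\rho\in\M}\lambda_k(\rho),\qquad
\M=\Bigl\{\rho\in L^\infty(\pO):\ \alpha\le\rho\le\beta,\ \int_\pO\rho\,dS=\gamma\Bigr\},
\end{equation}
where $0\le\alpha<\beta$ and $\alpha|\pO|<\gamma<\beta|\pO|$. A density in $\M$ is \emph{bang--bang} if
\[
\rho=\alpha+(\beta-\alpha)\chi_D,\qquad\text{in which case}\qquad |D|=A:=\frac{\gamma-\alpha|\pO|}{\beta-\alpha}.
\]
It is a \emph{local minimizer} if it minimizes $\lambda_k$ in some $L^1(\pO)$-neighbourhood of itself in $\M$.

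Kao and Mohammadi \cite[Theorem 4.1]{KM} proved, for $\alpha>0$, that \eqref{eq:min} has a bang--bang solution. Their solution is an extreme point of a convex set of minimizers, so the argument does not exclude other minimizers and gives no regularity of $D$. In their computations on the disk, $D$ consists of $k+1$ equally spaced arcs. The case $\alpha=0$ is the Steklov--Neumann problem of Kao, Osting, Tan and Viator \cite{KOTV}. For that problem on the disk, Sun \cite{Sun} proved that every local minimizer is bang--bang, that two equal antipodal arcs are optimal for $k=1$, and that $k+1$ equally spaced arcs need not be optimal for even $k$. Sun's bang--bang argument rests on the fact that an eigenfunction for a rough density cannot vanish on a subset of the circle of positive measure. Bang--bang results for optimal Robin coefficients are due to Mazari and Privat \cite{MP}.

The interface has been studied in related problems with a single state function. Chanillo, Kenig and To \cite{CKT} treated the first eigenvalue of a planar composite membrane. Ferreri, Mazari-Fouquer and Prunier \cite{FMP} treated bilinear interior control problems, in two dimensions when the volume is constrained. Thin versions of such free boundary problems appear in \cite{AS,GLL}. For \eqref{eq:min} we know of no earlier regularity result for general $k$, even on the disk. Here the eigenfunctions are saddle points, and the eigenvalue may be multiple, as it is for even $k$ in the computations of \cite{KM}.

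Our contributions are as follows. 1) If $\pO$ is of class $C^3$, then \emph{every} local minimizer of every $\lambda_k$ is bang--bang and $D$ has \emph{finite perimeter}. For $N=2$, $D$ is a finite union of arcs. On a Lipschitz domain these conclusions hold locally on the $C^3$ part of the boundary. This is our main result, Theorem~\ref{thm:main}. 2) On any Lipschitz domain, all local minimizers are bang--bang if and only if no \emph{unweighted} Steklov eigenfunction vanishes on a boundary set of measure greater than $|\pO|-A$ (Theorem~\ref{thm:bb}). No unique continuation for rough densities is needed. 3) On planar and on piecewise $C^{1,1}$ domains, $\lambda_k<\lambda_{k+1}$ at every local minimizer (Theorem~\ref{thm:oc}). 4) On the ball, for $\alpha>0$ and small $A$, the optimal set is a single cap whenever $k$ is the first index of an eigenvalue of the unweighted problem (Theorem~\ref{thm:ball}). Thus on the disk the pattern of $k+1$ arcs fails, for small $A$, at every odd index, including $k=1$.

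Section~\ref{sec:pre} collects the tools. Section~\ref{sec:bb} deals with the bang--bang property and the optimality conditions, Section~\ref{sec:per} with the perimeter, and Section~\ref{sec:ball} with the ball. Section~\ref{sec:conc} lists what remains open. One technical lemma is proved in Appendix~A.

\section{Properties of the functional $\lambda_k(\rho)$ and of the eigenspace}\label{sec:pre}

Fix $\rho\in\M$ and $k\ge1$, and put $\lambda=\lambda_k(\rho)$. We write $\|\cdot\|$ for the norm of $H^1(\Omega)$ and usually omit $dx$ and $dS$. For $\sigma\in L^\infty(\pO)$ let
\[
Q_\sigma(f_1,f_2)=\int_\Omega\nabla f_1\cdot\nabla f_2-\lambda\int_\pO\sigma f_1f_2,\qquad Q_\sigma(f)=Q_\sigma(f,f).
\]
Let $E$ be the eigenspace of $\lambda$, and let $L$ be the span of the eigenfunctions with smaller eigenvalue, constants included. Then $\dim L\le k<\dim L+\dim E$, the form $Q_\rho$ is negative definite on $L$, and $Q_\rho(u,\cdot)=0$ for $u\in E$. Since the trace maps $H^1(\Omega)$ into $L^q(\pO)$ for some $q>2$, H\"older's inequality gives
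\begin{equation}\label{eq:trace}
\int_\pO|g|f^2\le C\|g\|_{L^1(\pO)}^{1-2/q}\|f\|^2\qquad\text{if }|g|\le\beta .
\end{equation}

We shall lower the eigenvalue by means of the following criterion.

\begin{lem}\label{lem:comp}
Let $\sigma\in\M$, let $W\subset E$ be a subspace with $\dim L+\dim W\ge k+1$, and let $T:L\oplus W\to H^1(\Omega)$ be linear. Suppose that for all $v\in L$ and $u\in W$,
\[
Q_\sigma(Tv)\le-c\|v\|^2,\qquad Q_\sigma(Tu)\le-\varepsilon\|u\|^2,\qquad |Q_\sigma(Tu,Tv)|\le\delta\|u\|\|v\|,
\]
where $c,\varepsilon>0$ and $\delta^2<c\varepsilon$. Then $\lambda_k(\sigma)<\lambda$.
\end{lem}

\begin{proof}
We have $Q_\sigma(T(v+u))<0$ unless $v=u=0$. So $T$ is injective and the Rayleigh quotient of $\sigma$ is less than $\lambda$ on its range. Apply \eqref{eq:minmax}.
\end{proof}

From now on $\Sigma$ denotes a \emph{$C^3$ portion} of $\pO$, that is, a relatively open subset near each point of which $\pO$ is of class $C^3$. Eigenfunctions need not be Lipschitz where $\rho$ jumps, but their quotients are better behaved.

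\begin{lem}\label{lem:reg}
\begin{enumerate}
\item[(i)] Each eigenfunction is H\"older continuous on $\overline\Omega$, and its trace lies in $H^1(\pO)$.
\item[(ii)] For $u\in E$, $g\in L^\infty(\pO)$ and $a,b\in H^1(\Omega)\cap L^\infty(\Omega)$,
\begin{equation}\label{eq:gs}
Q_{\rho+g}(au,bu)=\int_\Omega u^2\,\nabla a\cdot\nabla b-\lambda\int_\pO g\,ab\,u^2 .
\end{equation}
Moreover, $\|bu\|\le C\|b\|\|u\|$.
\item[(iii)] Let $u,\varphi\in E$, $x_0\in\Sigma$ and $\varphi(x_0)>0$. If $B$ is a small ball centred at $x_0$, then $\psi=u/\varphi$ is Lipschitz on $\overline\Omega\cap B$, belongs to $H^2(\Omega\cap B)$, and satisfies
\begin{equation}\label{eq:psi}
\int_\Omega\varphi^2\,\nabla\psi\cdot\nabla b=0\qquad\text{for all }b\in H^1(\Omega)\cap L^\infty(\Omega)\text{ supported in }B.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) Weak solutions of Robin problems with bounded coefficient on Lipschitz domains are H\"older continuous up to the boundary \cite[Section 3]{Nittka}. A harmonic $H^1$ function with normal derivative in $L^2(\pO)$ has trace in $H^1(\pO)$ \cite[Theorem 4.24]{McLean}.

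(ii) Integrate $\nabla(au)\cdot\nabla(bu)=u^2\nabla a\cdot\nabla b+\nabla u\cdot\nabla(abu)$ and use $Q_\rho(u,abu)=0$. The bound follows from the case $g=0$, $a=b$, since $u$ is bounded and $\dim E<\infty$.

(iii) The integral in \eqref{eq:psi} equals $Q_\rho(u,b\varphi)-Q_\rho(\varphi,bu)=0$. So near $x_0$ the function $\psi$ solves a homogeneous conormal problem with the positive H\"older coefficient $\varphi^2$. By Schauder theory \cite[Chapter 5]{Lieberman} it is $C^1$ up to the boundary. Replacing $b$ by $b/\varphi^2$, we see that $-\Delta\psi=2\nabla\psi\cdot\nabla\varphi/\varphi\in L^2$ with zero Neumann data. Hence $\psi\in H^2$ near $x_0$.
\end{proof}

Unique continuation will be used only for constant densities, where it is known.

\begin{lem}\label{lem:uc}
Let $u\ne0$ be an eigenfunction for the density $1$, and let $Z$ be its zero set in $\pO$. Then $Z$ meets each $C^{1,1}$ portion of $\pO$ in a null set. If $N=2$, then $|Z|=0$.
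\end{lem}

\begin{proof}
For $N\ge3$ this is the local result of Li and Wang \cite[Corollary 1.4]{LW}, applied with a constant Robin coefficient. For $N=2$ we recall the classical argument; see also \cite{BBL}. The gradient of $u$ has nontangential limits a.e.\ on $\pO$, whose components are $\partial_{\mathbf n}u$ and the derivative of the trace \cite{JK}. Both vanish a.e.\ on $Z$. If $|Z|>0$, the Luzin--Privalov theorem, applied in a Lipschitz Jordan subdomain, shows that the holomorphic function $u_x-iu_y$ vanishes. Then $u=0$.
\end{proof}

Next we describe inner variations. Let $\X(\Sigma)$ be the space of compactly supported $C^2$ vector fields $X$ on $\R^N$ that are tangent to $\Sigma$ and satisfy $\operatorname{supp}X\cap\pO\subset\Sigma$. Write $|X|$ for the $C^2$ norm. The time-one map $\Phi_X$ preserves $\Omega$ and $\pO$, and $D\Phi_X=I+DX+O(|X|^2)$ uniformly. Put $f^X=f\circ\Phi_X^{-1}$. For $|X|\le1$ and $\alpha\le\sigma\le\beta$, a change of variables gives
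\begin{equation}\label{eq:flow}
\begin{aligned}
\int_\pO\sigma^X&=\int_\pO\sigma+\int_\Sigma\sigma\dv_\Sigma X+O(|X|^2),\\
Q_{\sigma^X}(f_1^X,f_2^X)&=Q_\sigma(f_1,f_2)+\dot Q_\sigma(X;f_1,f_2)+O(|X|^2)\|f_1\|\|f_2\|,
\end{aligned}
\end{equation}
with uniform constants, where
\[
\dot Q_\sigma(X;f_1,f_2)=\int_\Omega\bigl((\dv X)I-DX-DX^{\top}\bigr)\nabla f_1\cdot\nabla f_2-\lambda\int_\Sigma\sigma f_1f_2\dv_\Sigma X .
\]
Fix a basis $e_1,\dots,e_d$ of $E$, and identify the space $\operatorname{Sym}(E)$ of quadratic forms on $E$ with the symmetric matrices. Let $P(x)=(e_i(x)e_j(x))_{i,j}$ be the form $u\mapsto u(x)^2$. The first variations of the mass and of the form are recorded by the linear map
\[
\V X=\Bigl(\int_\Sigma\rho\dv_\Sigma X,\ \ u\mapsto-\lambda^{-1}\dot Q_\rho(X;u,u)\Bigr)\in\R\times\operatorname{Sym}(E).
\]
This map need not be onto. Its range is identified in the next lemma, which is proved in Appendix~A.

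\begin{lem}\label{lem:range}
Let $\Gamma$ be the set of points of $\Sigma$ that have no neighbourhood on which $\rho$ is a.e.\ constant. Then
\[
\V(\X(\Sigma))=\cR:=\operatorname{span}\{(1,P(z)):\ z\in\Gamma\}.
\]
\end{lem}

\section{Minimization problem \eqref{eq:min}: the bang--bang property}\label{sec:bb}

The following condition on $\rho$ and $k$ will be used repeatedly:
\begin{equation}\label{eq:H}\tag{H}
\int_\pO(\beta-\rho)u^2>0\qquad\text{for every }u\in E\setminus\{0\}.
\end{equation}
If $u$ violates \eqref{eq:H}, then $u=0$ a.e.\ on $\{\rho<\beta\}$. Hence $\rho u=\beta u$, and $u$ is an eigenfunction for the density $1$. Since $|\{\rho<\beta\}|>0$, Lemma~\ref{lem:uc} shows that \eqref{eq:H} always holds if $N=2$, or if $\pO$ is $C^{1,1}$ outside a closed null set.

\begin{prop}\label{prop:bb}
A local minimizer that satisfies \eqref{eq:H} is bang--bang.
\end{prop}

\begin{proof}
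Suppose not. Then $Z=\{\alpha+\delta\le\rho\le\beta-\delta\}$ has positive measure for some $\delta>0$.

\smallskip
\emph{Step 1: A perturbation with vanishing moments.} As in \cite{KM,Sun}, we begin with a perturbation that the low eigenfunctions do not detect. By Lyapunov's convexity theorem there is $h$ with $|h|=\chi_Z$ and $\int_\pO huv=0$ for all $u,v\in L\oplus E$. In particular $\int_\pO h=0$. Equip $H^1(\Omega)$ with the equivalent inner product $[f_1,f_2]=\int_\Omega\nabla f_1\cdot\nabla f_2+\int_\pO\rho f_1f_2$, and define $J:E\to H^1(\Omega)$ by
\[
[Ju,f]=\lambda\int_\pO huf\qquad\text{for all }f\in H^1(\Omega).
\]
If $v\in L$ is an eigenfunction with eigenvalue $\lambda_j$, then $(1+\lambda_j)\int_\pO\rho vJu=[Ju,v]=0$. Hence $Q_\rho(Ju,v)=0$ for all $v\in L$.

\smallskip
\emph{Step 2: A second-order transfer of mass.} Let $g=\beta-\rho-c\chi_Z$, with $c$ chosen so that $\int_\pO g=0$. If $u\ne0$ and $Ju=0$, then $u=0$ a.e.\ on $Z$, so $\int_\pO gu^2>0$ by \eqref{eq:H}. By compactness of the unit sphere of $E$, the form
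\[
u\mapsto[Ju,Ju]+\kappa\lambda\int_\pO gu^2
\]
is positive definite on $E$ for some small $\kappa>0$.

\smallskip
\emph{Step 3: Comparison.} For small $t>0$ we have $\sigma=\rho+th+\kappa t^2g\in\M$. Put $T(v+u)=v+u+tJu$. Since $Q_\rho(Ju)\le[Ju,Ju]$,
\begin{align*}
Q_\sigma(Tu)&=t^2\Bigl(Q_\rho(Ju)-2[Ju,Ju]-\kappa\lambda\int_\pO gu^2\Bigr)+O(t^3)\|u\|^2\le-c't^2\|u\|^2
\end{align*}
for some $c'>0$. By Step 1, $Q_\sigma(Tu,v)=O(t^2)\|u\|\|v\|$ for $v\in L$. Also $Q_\sigma$ is uniformly negative definite on $L$. Lemma~\ref{lem:comp} gives $\lambda_k(\sigma)<\lambda$ for all small $t$, a contradiction.
\end{proof}

\begin{thm}\label{thm:bb}
For a bounded Lipschitz domain the following are equivalent.
\begin{enumerate}
\item[(i)] For every $k\ge1$, every local minimizer of $\lambda_k$ in $\M$ is bang--bang.
\item[(ii)] No nonzero eigenfunction for the density $1$ vanishes on a subset of $\pO$ of measure greater than $|\pO|-A$.
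\end{enumerate}
Both hold if $N=2$, or if $\pO$ is $C^{1,1}$ outside a closed null set.
\end{thm}

\begin{proof}
Let $\rho$ be a local minimizer that is not bang--bang. Then
\[
(\beta-\alpha)(|\pO|-A)=\int_\pO(\beta-\rho)<(\beta-\alpha)\,|\{\rho<\beta\}|.
\]
By Proposition~\ref{prop:bb} some $u$ violates \eqref{eq:H}, and this $u$ violates (ii).

Conversely, let $u$ be an eigenfunction for the density $1$, with eigenvalue $s$, that vanishes on a set $Z$ with $|Z|>|\pO|-A$. Then $s>0$. The density
\[
\rho=\beta-(\beta-\alpha)\frac{|\pO|-A}{|Z|}\,\chi_Z
\]
belongs to $\M$, is not bang--bang, and has $u$ as an eigenfunction with eigenvalue $\lambda=s/\beta$. Let $k$ be the largest index with $\lambda_k(\rho)=\lambda$. The space $V=\{f\in H^1(\Omega):\int_\pO\rho fv=0\text{ for all }v\in L\oplus E\}$ has codimension $k+1$, and $Q_\rho(f)\ge c\|f\|^2$ on $V$ because $\lambda_{k+1}(\rho)>\lambda$. Any $\sigma\in\M$ satisfies $\sigma\le\rho$ off $Z$. So for $a\in\R$ and $f\in V$,
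\[
Q_\sigma(au+f)=Q_\rho(f)-\lambda\int_\pO(\sigma-\rho)(au+f)^2\ge c\|f\|^2-\lambda\int_Z|\sigma-\rho|f^2 .
\]
By \eqref{eq:trace} this is nonnegative when $\sigma$ is close to $\rho$ in $L^1$. As $\R u\oplus V$ has codimension $k$, we get $\lambda_k(\sigma)\ge\lambda$. Thus $\rho$ is a local minimizer and (i) fails.

The last assertion follows from Lemma~\ref{lem:uc}.
\end{proof}

We turn to the optimality conditions.

\begin{thm}\label{thm:oc}
Let $\rho=\alpha+(\beta-\alpha)\chi_D$ be a local minimizer of $\lambda_k$ that satisfies \eqref{eq:H}. Then:
\begin{enumerate}
\item[(i)] $\lambda_k(\rho)<\lambda_{k+1}(\rho)$.
\item[(ii)] There are $v_1,\dots,v_r\in E$ and $\tau>0$ such that $w=\sum_jv_j^2$ satisfies $w\ge\tau$ a.e.\ on $D$ and $w\le\tau$ a.e.\ on $D^c=\pO\setminus D$.
\end{enumerate}
\end{thm}

\begin{proof}
For $\sigma\in\M$ let $M_\sigma$ be the form $u\mapsto\int_\pO(\sigma-\rho)u^2$ on $E$. If $M_\sigma$ is positive definite on a subspace $W$, then
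\begin{equation}\label{eq:dim}
\dim L+\dim W\le k .
\end{equation}
Otherwise Lemma~\ref{lem:comp} would apply to $\rho+t(\sigma-\rho)$ for small $t$, with $T$ the identity and $\varepsilon,\delta$ of order $t$.

(i) Choose $x_0$ such that $D_s=D\cap B_s(x_0)$ has positive measure for all $s>0$, and let $W=\{u\in E:u(x_0)=0\}$. Put $g=\chi_{D^c}/|D^c|-\chi_{D_s}/|D_s|$. By \eqref{eq:H} and continuity, $\int_\pO gu^2$ is positive definite on $W$ for small $s$. Since $\rho+cg\in\M$ for small $c>0$, \eqref{eq:dim} gives $\dim L+\dim E\le k+1$, which is (i).

(ii) By \eqref{eq:dim}, the convex set $\{M_\sigma:\sigma\in\M\}$ misses the open cone of positive definite forms. Separating the two, we obtain a positive semidefinite matrix $S\ne0$ with $\operatorname{tr}(SM_\sigma)\le0$ for all $\sigma\in\M$. The function $w=\operatorname{tr}(SP)$ is a nontrivial sum of squares of elements of $E$, and $\rho$ maximizes $\int_\pO\sigma w$ over $\M$. Exchanging subsets of $D$ and $D^c$ of equal measure shows that $\tau:=\operatorname{ess\,sup}_{D^c}w\le\operatorname{ess\,inf}_Dw$. Finally, $\tau>0$ by \eqref{eq:H}.
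\end{proof}

\begin{rem}
The separation argument is standard; compare \cite[Lemma 4.1]{Sun}. For a simple eigenvalue, the threshold rule in (ii) is \cite[Theorem 4.2]{KM}. For a multiple eigenvalue that theorem takes the $v_j$ to be an orthonormal basis of $E$, which we neither claim nor use.
\end{rem}

\section{Minimization problem \eqref{eq:min}: the perimeter of the optimal set}\label{sec:per}

We now prove the main result.

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^N$ be a bounded Lipschitz domain, let $\Sigma$ be a $C^3$ portion of $\pO$, and let $k\ge1$. Every local minimizer $\rho$ of $\lambda_k$ in $\M$ satisfies
\[
\rho\in\{\alpha,\beta\}\ \text{ a.e.\ on }\Sigma\qquad\text{and}\qquad\rho\in BV_{\rm loc}(\Sigma).
\]
In particular, if $\pO$ is of class $C^3$, then $\rho=\alpha+(\beta-\alpha)\chi_D$ where $D$ has finite perimeter in $\pO$. If also $N=2$, then up to a null set $D$ is a finite union of arcs, whole boundary curves being allowed.
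\end{thm}

The proof compares $D$ with its union and its intersection with a slightly displaced copy. This idea comes from the $BV$ estimate of Cinti, Serra and Valdinoci \cite{CSV} for nonlocal minimal surfaces. Constraints are restored by a deformation supported elsewhere, as in Almgren's volume-fixing variations \cite[Chapter 29]{Maggi}. In our problem a whole matrix has to be restored, while deformations only reach the subspace $\cR$. Step~4 deals with the missing directions.

\begin{proof}
\emph{Step 1: Reductions.} If \eqref{eq:H} fails, then $\rho=\beta$ a.e.\ on $\Sigma$ by Lemma~\ref{lem:uc}, and we are done. So assume \eqref{eq:H}. Then $\rho$ is bang--bang by Proposition~\ref{prop:bb}. Let $\Gamma$ and $\cR$ be as in Lemma~\ref{lem:range}, and choose a representative of $\rho$ that is locally constant on $\Sigma\setminus\Gamma$. Take $v_j,w,\tau$ from Theorem~\ref{thm:oc}. By continuity $w=\tau$ on $\Gamma$. Hence the linear functional
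\[
\ell(a,M)=\sum_jM(v_j)-\tau a\qquad\text{on }\R\times\operatorname{Sym}(E)
\]
vanishes on $\cR$. Since $\ell(1,0)=-\tau\ne0$, we have a direct sum $\cR'=\cR\oplus\R(1,0)$.

It suffices to prove that $\rho$ is $BV$ near a given $x_0\in\Gamma$. This is clear if $x_0$ is isolated in $\Gamma$. Otherwise $\cR$ is already spanned by the vectors $(1,P(z))$ with $z\in\Gamma\setminus\{x_0\}$. Lemma~\ref{lem:range}, applied to $\Sigma\setminus\{x_0\}$, then gives a finite-dimensional space $\X_0\subset\X(\Sigma)$ of fields vanishing near $x_0$ such that $\V:\X_0\to\cR$ is bijective.

Since $w(x_0)>0$, there is $\varphi\in E$ with $\varphi(x_0)=2$. Fix a ball $B$ centred at $x_0$ so small that $\overline B\cap\pO\subset\Sigma$, the fields of $\X_0$ vanish on $B$, we have $\varphi\ge1$ and $w\ge\tau/2$ on $\overline\Omega\cap B$, and Lemma~\ref{lem:reg}(iii) holds for all the quotients $\psi_i=e_i/\varphi$. Below, $c$ and $C$ are positive constants that depend \emph{only on the objects chosen so far}.

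Let $K\ge1$ be a large number, to be fixed in terms of these constants. Points have zero capacity in $\R^N$ for $N\ge2$. So there is a Lipschitz function $\zeta$, compactly supported in $B$, such that
\[
0\le\zeta\le1,\qquad\zeta=1\ \text{ on a ball $B'$ centred at $x_0$},\qquad\|\zeta\|\le1/K .
\]
We claim that for each $Y\in\X(\Sigma)$ supported in $B'$,
\begin{equation}\label{eq:claim}
\limsup_{t\downarrow0}\ \frac1t\int_\pO|\rho^{tY}-\rho|<\infty .
\end{equation}
Choosing fields $Y$ that agree near $x_0$ with the coordinate fields of a boundary chart, we see from \eqref{eq:claim} that the difference quotients of $\rho$ are bounded in $L^1$ near $x_0$. So \eqref{eq:claim} implies the theorem.

Suppose that \eqref{eq:claim} fails for some $Y$, and put
\[
h=\rho^{tY}-\rho,\qquad m=\int_\pO|h| .
\]
Along some sequence $t\downarrow0$ we have $m\to0$ and $t/m\to0$. All statements below refer to sufficiently small $t$ in this sequence. The symbols $O(\cdot)$ may depend on $K,\zeta,Y$. Note that every term $O(t^2)$ or $O(tm)$ is eventually at most $m^2$ in absolute value.

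\smallskip
\emph{Step 2: Displacing the density.} For $\xi\in H^1(\Omega)\cap L^\infty(\Omega)$ and $g\in L^\infty(\pO)$ define
\[
F(\xi,g)=\Bigl(\int_\pO g,\ \ \int_\pO g(1+\xi)^2P-\lambda^{-1}\int_\Omega|\nabla\xi|^2P\Bigr)\in\R\times\operatorname{Sym}(E).
\]
By \eqref{eq:gs}, the second component is the form $u\mapsto-\lambda^{-1}Q_{\rho+g}((1+\xi)u)$. Also
\begin{equation}\label{eq:ellF}
\ell(F(\xi,g))=\int_\pO g\bigl((1+\xi)^2w-\tau\bigr)-\lambda^{-1}\int_\Omega w|\nabla\xi|^2 .
\end{equation}
Let $\eta=(\varphi^{tY}-\varphi)/\varphi$ in $B$ and $\eta=0$ elsewhere. Both $\eta$ and $h$ vanish outside $\operatorname{supp}Y$. By Lemma~\ref{lem:reg}(i),
\begin{equation}\label{eq:eta}
\sup|\eta|\to0,\qquad\|\eta\|_{L^2(\Omega)}+\|\eta\|_{L^2(\pO)}=O(t).
\end{equation}
If $h(x)\ne0$, the trajectory from $\Phi_{tY}^{-1}(x)$ to $x$ meets $\Gamma$. Therefore
\begin{equation}\label{eq:near}
\operatorname{dist}(x,\Gamma\cap B')=O(t)\qquad\text{uniformly on }\{h\ne0\}.
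\end{equation}

Let $u\in E$ with $\|u\|=1$. Since $Q_\rho(u,\cdot)=0$, \eqref{eq:flow} gives
\begin{equation}\label{eq:approx}
Q_{\rho+h}(u^{tY},f)=O(t)\|f\|\qquad\text{for all }f\in H^1(\Omega).
\end{equation}
With $\psi=u/\varphi$ we have $(1+\eta)u=u^{tY}+f_t$, where $f_t=\varphi^{tY}(\psi-\psi^{tY})$ in $B$ and $f_t=0$ elsewhere. As $\psi$ is Lipschitz and in $H^2$, the difference $\psi-\psi^{tY}$ is $O(t)$ in both $L^\infty$ and $H^1$. Hence $\|f_t\|=O(t)$, and \eqref{eq:approx} yields $Q_{\rho+h}((1+\eta)u)=Q_{\rho+h}(u^{tY})+O(t^2)$. By \eqref{eq:flow} it follows that $F(\eta,h)=t\,\V Y+O(t^2)$. Since $\V Y\in\cR$, we conclude that
\begin{equation}\label{eq:slide}
\ell(F(\eta,h))=O(t^2).
\end{equation}
Together with \eqref{eq:ellF} and $w\ge\tau/2$, this also gives $\int_\Omega|\nabla\eta|^2\le Cm$.

\smallskip
\emph{Step 3: Splitting the displacement.} Write $f^+=\max(f,0)$ and $f^-=\min(f,0)$, so that $f=f^++f^-$. Set
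\[
\xi_\pm=\eta^\pm\pm Km\,\zeta,\qquad F_\pm=F(\xi_\pm,h^\pm).
\]
Then $\xi_\pm\to0$ uniformly. Since $\nabla\zeta=0$ in $B'$, we have
\begin{equation}\label{eq:grad}
|\nabla\xi_\pm|^2=|\nabla\eta^\pm|^2+K^2m^2|\nabla\zeta|^2 .
\end{equation}
Using $\|\zeta\|\le1/K$ and Step 2, we obtain
\begin{equation}\label{eq:size}
|F_\pm|\le Cm,\qquad\|\xi_\pm\|_{L^2(\pO)}\le Cm,\qquad\|\xi_\pm\|\le1 .
\end{equation}
In $B'$ we have $\xi_+-\eta\ge Km$ and $\eta-\xi_-\ge Km$, and we may assume $|\eta|,|\xi_\pm|\le\frac12$. By \eqref{eq:ellF} and \eqref{eq:grad},
\begin{align*}
\ell(F_+)+\ell(F_-)-\ell(F(\eta,h))
&=\sum_\pm\int_\pO w\,h^\pm(\xi_\pm-\eta)(2+\xi_\pm+\eta)-\frac{2K^2m^2}{\lambda}\int_\Omega w|\nabla\zeta|^2\\
&\ge\frac{\tau}{2}Km^2-Cm^2 .
\end{align*}
In view of \eqref{eq:slide}, one of the two pairs $(\xi_\pm,h^\pm)$, which we call $(\xi,g)$, satisfies
\begin{equation}\label{eq:gain}
\ell(F(\xi,g))\ge\Bigl(\frac{\tau K}{4}-C\Bigr)m^2 .
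\end{equation}
The density $\rho+g$ is the maximum or the minimum of $\rho$ and $\rho^{tY}$, so it takes values in $[\alpha,\beta]$.

\smallskip
\emph{Step 4: The directions not reached by deformations.} We show that
\begin{equation}\label{eq:dist}
\operatorname{dist}(F_\pm,\cR')\le Cm^2 .
\end{equation}
The functionals that annihilate $\cR'$ are the maps $(a,M)\mapsto\operatorname{tr}(qM)$, where $q$ is a symmetric matrix with $\operatorname{tr}(qP)=0$ on $\Gamma$. Let $q$ belong to a fixed basis of the space of such matrices, and put $p=\sum_{i,j}q_{ij}\psi_i\psi_j$ in $\overline\Omega\cap B$. Then $\operatorname{tr}(qP)=\varphi^2p$. The function $p$ is Lipschitz and vanishes on $\Gamma\cap B$. By \eqref{eq:near},
\begin{equation}\label{eq:p}
p=O(t)\qquad\text{on }\{h\ne0\}.
\end{equation}
The value of our functional at $F_\pm$ is
\[
\int_\pO h^\pm(1+\xi_\pm)^2\varphi^2p\ -\ \frac{K^2m^2}{\lambda}\int_\Omega\varphi^2p\,|\nabla\zeta|^2\ -\ \frac1\lambda\int_\Omega\varphi^2p\,|\nabla\eta^\pm|^2 .
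\]
The first term is $O(tm)$, and the second is at most $Cm^2$ in absolute value. It remains to show that the third is $O(t^2)$.

Apply \eqref{eq:approx} with $u=\varphi$ and $f=b\varphi$. Since $\varphi^{tY}=(1+\eta)\varphi$, Lemma~\ref{lem:reg}(ii) gives
\[
\int_\Omega\varphi^2\,\nabla\eta\cdot\nabla b=\lambda\int_\pO h(1+\eta)b\,\varphi^2+O(t)\|b\|\qquad\text{for }b\in H^1(\Omega)\cap L^\infty(\Omega).
\]
Let $I=\|p\nabla\eta\|_{L^2(\Omega\cap B)}$, and let $b$ be one of $\eta p^2$, $\eta^+p$, $\eta^-p$, extended by zero. By \eqref{eq:eta} and \eqref{eq:p}, the boundary integral is $O(t^2)$ and $\|b\|=O(t+I)$. Thus
\begin{equation}\label{eq:test}
\int_\Omega\varphi^2\,\nabla\eta\cdot\nabla b=O(t^2+tI).
\end{equation}
For $b=\eta p^2$ the left side is $\int_\Omega\varphi^2p^2|\nabla\eta|^2+O(tI)$. Hence $I^2=O(t^2+tI)$, that is, $I=O(t)$. For $b=\eta^\pm p$, \eqref{eq:test} now reads
\[
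\int_\Omega\varphi^2p\,|\nabla\eta^\pm|^2+\frac12\int_\Omega\varphi^2\,\nabla\bigl((\eta^\pm)^2\bigr)\cdot\nabla p=O(t^2).
\]
Test the equation \eqref{eq:psi} for $\psi_i$ with $q_{ij}(\eta^\pm)^2\psi_j$ and sum over $i,j$. This gives
\[
\frac12\int_\Omega\varphi^2\,\nabla\bigl((\eta^\pm)^2\bigr)\cdot\nabla p=-\int_\Omega\varphi^2(\eta^\pm)^2\sum_{i,j}q_{ij}\nabla\psi_i\cdot\nabla\psi_j=O(t^2),
\]
by \eqref{eq:eta} and the boundedness of $\nabla\psi_i$. This proves \eqref{eq:dist}.

\smallskip
\emph{Step 5: A correction outside $B$.} By \eqref{eq:dist} we can write
\[
F(\xi,g)=y-(a,0)+\omega,\qquad y\in\cR,\quad a\in\R,\quad|\omega|\le Cm^2 .
\]
By \eqref{eq:size}, $|y|+|a|\le Cm$. Applying $\ell$ and using \eqref{eq:gain}, we find $a\ge(K/4-C)m^2$. Let $X\in\X_0$ solve $\V X=-y$, so that $|X|\le Cm$. Define
\[
\sigma=(\rho+g)^X,\qquad T(v+u)=\bigl(v+(1+\xi)u\bigr)^X\quad(v\in L,\ u\in E).
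\]
The field $X$ vanishes on $B$, while $g$ and $\xi$ are supported in $B$. So the first-order terms in \eqref{eq:flow} are the same for $(\rho+g,(1+\xi)u)$ as for $(\rho,u)$. Consequently the pair
\[
\Bigl(\int_\pO\sigma-\gamma,\ \ u\mapsto-\lambda^{-1}Q_\sigma(Tu)\Bigr)
\]
differs from $F(\xi,g)+\V X=-(a,0)+\omega$ by at most $Cm^2$. Hence
\begin{equation}\label{eq:deficit}
\Bigl(\frac K4-C\Bigr)m^2\le\gamma-\int_\pO\sigma\le Cm,\qquad|Q_\sigma(Tu)|\le Cm^2\|u\|^2\quad(u\in E).
\end{equation}
If $v\in L$ is an eigenfunction with eigenvalue $\lambda_j$, then
\[
Q_{\rho+g}((1+\xi)u,v)=(\lambda_j-\lambda)\int_\pO\rho\,\xi uv-\lambda\int_\pO g(1+\xi)uv .
\]
By \eqref{eq:size}, \eqref{eq:flow} and $|X|\le Cm$, it follows that for all $u\in E$ and $v\in L$,
\begin{equation}\label{eq:couple}
|Q_\sigma(Tu,Tv)|\le Cm\|u\|\|v\|,\qquad Q_\sigma(Tv)\le Q_\rho(v)+Cm\|v\|^2\le-c\|v\|^2 .
\end{equation}

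\smallskip
\emph{Step 6: Restoring the mass.} Let
\[
\varepsilon=\frac{\gamma-\int_\pO\sigma}{\int_\pO(\beta-\sigma)},\qquad\hat\sigma=\sigma+\varepsilon(\beta-\sigma).
\]
The denominator tends to $\beta|\pO|-\gamma>0$. So if $K$ is large, \eqref{eq:deficit} gives $cKm^2\le\varepsilon\le Cm$. In particular $\hat\sigma\in\M$. Moreover, $\sigma$ and $\hat\sigma$ tend to $\rho$ in $L^1(\pO)$, and $Tu\to u$ uniformly for $u\in E$. By \eqref{eq:H} we therefore have $\int_\pO(\beta-\sigma)(Tu)^2\ge c\|u\|^2$, and so
\[
Q_{\hat\sigma}(Tu)\le-(cK-C)\,m^2\|u\|^2\qquad(u\in E).
\]
Since $\varepsilon\le Cm$, the estimates \eqref{eq:couple} hold for $\hat\sigma$ as well. None of the constants $c,C$ depends on $K$. Hence, if $K$ was fixed large enough, Lemma~\ref{lem:comp} gives $\lambda_k(\hat\sigma)<\lambda$ for all small $t$ in the sequence. This contradicts local minimality and proves \eqref{eq:claim}.
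\end{proof}

\section{Minimization problem \eqref{eq:min} on the ball}\label{sec:ball}

In this section $\Omega$ is the unit ball of $\R^N$. Its Dirichlet-to-Neumann operator $\Lambda$ acts as multiplication by $n$ on spherical harmonics of degree $n$. For $j\ge1$ let $k_j$ be the dimension of the span of the spherical harmonics of degree less than $j$. Thus $k_1=1$ for every $N$, and $k_j=2j-1$ for $N=2$.

\begin{thm}\label{thm:ball}
Let $0<\alpha<\beta$, $j\ge1$ and $k=k_j$. There is $A_0=A_0(N,j,\alpha,\beta)>0$ such that, for $A<A_0$, the solutions of \eqref{eq:min} are exactly the densities $\alpha+(\beta-\alpha)\chi_D$ where $D$ is a spherical cap of measure $A$.
\end{thm}

We use two classical facts about the sphere. First, let $\mathcal K\ge0$ be a nonincreasing function of the geodesic distance. Then for $f\ge0$ the integral $\iint\mathcal K(\operatorname{dist}(x,y))f(x)f(y)$ does not decrease under symmetric decreasing rearrangement \cite{BT}. Second, among sets of diameter at most $\delta<\pi$, the caps of diameter $\delta$ have the largest measure, and they are the only maximizers up to null sets \cite{BS}. On the circle the second fact is elementary for the small $\delta$ that we need. Rearrangement of the logarithmic kernel was used for $k=1$ and $\alpha=0$ in \cite{Sun}. Our kernel is neither positive nor, in general, monotone.

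\begin{proof}
A minimizer exists by \cite[Theorem 4.1]{KM}. By Theorem~\ref{thm:bb}, any minimizer has the form $\rho=\alpha+(\beta-\alpha)\chi_D$. By rotation invariance it suffices to show that $D$ is a cap. Put
\[
\lambda=\lambda_k(\rho),\qquad s=\alpha\lambda,\qquad\mu=(\beta-\alpha)\lambda .
\]
A nonzero harmonic polynomial $v$ of degree at most $j$ satisfies $\int_\Omega|\nabla v|^2\le j\int_\pO v^2<(j/\alpha)\int_\pO\rho v^2$. Hence $s<j$. By \eqref{eq:minmax} and \eqref{eq:trace}, $s\to j$ as $A\to0$. So we may assume $j-\frac12\le s<j$. Constants below depend only on $N,j,\alpha,\beta$.

\smallskip
\emph{Step 1: The kernel of $G=(\Lambda-s)^{-1}$.} We write kernels as functions of the geodesic distance $\theta$. Let $Z_n(\theta)$ be the kernel of the projection onto harmonics of degree $n$. It is even, $|Z_n|\le Z_n(0)$, and its $C^1$ norm grows polynomially in $n$. Let
\[
\Pi_r(\theta)=\sum_{n\ge0}r^nZ_n(\theta)=\frac{1-r^2}{|\pO|\,(1-2r\cos\theta+r^2)^{N/2}},\qquad H(\theta)=\int_{1/2}^1r^{-s-1}\Pi_r(\theta)\,dr .
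\]
The kernel $H$ acts on degree $n$ as multiplication by $(1-2^{s-n})/(n-s)$. Therefore
\[
G=\frac{Z_j}{j-s}+H+G_0,\qquad G_0=\frac{2^{s-j}-1}{j-s}Z_j+\sum_{n\ne j}\frac{2^{s-n}}{n-s}Z_n,\qquad\|G_0\|_{C^1}\le C .
\]
The function $H$ is positive and decreasing. Keeping only $1-2\theta\le r\le1-\theta$ in the integral for $H'$, we find
\begin{equation}\label{eq:Hbound}
-H'(\theta)\ge c\,\theta^{1-N},\qquad H(\theta)\ge c\int_\theta^{1/4}\vartheta^{1-N}\,d\vartheta\qquad(0<\theta\le\tfrac14).
\end{equation}
So there is a constant $\theta_0\le\frac14$ such that $Z_j$ and $H+G_0$ are positive and strictly decreasing on $(0,\theta_0]$. Then so is $G$, while
\begin{equation}\label{eq:far}
|G(\theta)|\le\frac{Z_j(0)}{j-s}+C\qquad(\theta_0\le\theta\le\pi).
\end{equation}

\smallskip
\emph{Step 2: Comparison with a cap.} Let $D^*$ be a cap of measure $A$. Its diameter $\delta$ is comparable to $A^{1/(N-1)}$, and we assume $\delta<\theta_0$. The compact operator $\chi_{D^*}G\chi_{D^*}$ on $L^2(D^*)$ has a positive kernel. Let $\nu>0$ be its largest eigenvalue, with eigenfunction $f_0$. We claim that $\mu\nu\le1$.

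The operator $\Lambda-s$ has $k$ negative eigenvalues, so $\Lambda-s-\nu^{-1}\chi_{D^*}$ has at least $k$. The latter operator also annihilates $Gf_0$, which is not zero on $D^*$. If $\mu>\nu^{-1}$, then $\Lambda-s-\mu\chi_{D^*}$ is negative definite on the span of these $k+1$ eigenfunctions. By \eqref{eq:minmax} the cap would then have $k$th eigenvalue less than $\lambda$, which is impossible. This proves the claim.

\smallskip
\emph{Step 3: A monotone majorant.} Testing with a constant gives $AG(\delta)\le\nu\le1/\mu\le C$. Hence $1/(j-s)\le C/A$. Since $Z_j(0)-Z_j(\delta)\le C\delta^2$,
\[
G(\delta)-\frac{Z_j(0)}{j-s}\ge H(\delta)-C\delta^{3-N}-C .
\]
By \eqref{eq:Hbound} the right side tends to $+\infty$ as $A\to0$. In view of \eqref{eq:far}, for small $A$ we have $|G(\theta)|<G(\delta)$ for all $\theta>\delta$. So the positive nonincreasing kernel $\mathcal K=\max(G,G(\delta))$ equals $G$ on $(0,\delta]$ and is strictly larger than $|G|$ on $(\delta,\pi]$.

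\smallskip
\emph{Step 4: Rearrangement.} Let $u$ be the trace of an eigenfunction for $\lambda$, and let $f=\chi_Du$. Then $u=\mu Gf$, so $f\ne0$. Let $f^*$ be the symmetric decreasing rearrangement of $|f|$ about the centre of $D^*$. It vanishes outside $D^*$. With the inner product of $L^2(\pO)$,
\[
\mu^{-1}\langle f,f\rangle=\langle Gf,f\rangle\le\langle\mathcal K|f|,|f|\rangle\le\langle\mathcal Kf^*,f^*\rangle=\langle Gf^*,f^*\rangle\le\nu\langle f,f\rangle\le\mu^{-1}\langle f,f\rangle .
\]
Equality holds throughout. Thus $f^*$ is a nonnegative eigenfunction of an operator with positive kernel, and so $f^*>0$ a.e.\ on $D^*$. It follows that $f\ne0$ a.e.\ on $D$. Equality in the first inequality now forces $\operatorname{dist}(x,y)\le\delta$ for a.e.\ $(x,y)\in D\times D$. So the set of density points of $D$ has diameter at most $\delta$ and measure $|D^*|$. It is therefore a cap, up to a null set.
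\end{proof}

\begin{rem}[Comparison with earlier results on the disk]
For each odd $k$ and small $A$, the optimal set is one arc. So the pattern of $k+1$ arcs, computed in \cite{KM} for particular parameters, does not persist for all parameters. The case $k=1$ shows that the largeness assumption on $A$ in \cite[Corollary 4.3]{KM} cannot be dropped. The hypothesis $\alpha>0$ is essential: for $\alpha=0$ and $k=1$, two antipodal arcs are optimal for every $A$ \cite[Theorem 1.1]{Sun}.
\end{rem}

\section{Conclusion}\label{sec:conc}

On $C^3$ domains, we have strengthened the existence of one measurable bang--bang minimizer to a description of all local minimizers: they are bang--bang, their high-density sets have finite perimeter, and there is a spectral gap above the minimized eigenvalue. On Lipschitz domains we have found the exact obstruction to the bang--bang property. These results include the Steklov--Neumann problem.

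Our perimeter estimate is not quantitative, because its constants depend on the minimizer. It would be interesting to bound the number of arcs in terms of $k$, and to decide whether arcs can accumulate at a corner of a polygon. On the disk, the transition from one arc to several as $A$ grows remains to be described.

\section*{Appendix A: Proof of Lemma~\ref{lem:range}}

\begin{proof}
\emph{Step 1: A formula for $\V$.} Let $u\in E$ and $X\in\X(\Sigma)$. We compute $Q_{\rho^{tX}}(u^{tX},u)$ in two ways. Since $u=(u^{-tX})^{tX}$ and $u^{-tX}\to u$ in $H^1(\Omega)$, \eqref{eq:flow} shows that it equals $t\dot Q_\rho(X;u,u)+o(t)$. Since $Q_\rho(u^{tX},u)=0$, it also equals
\[
-\lambda\int_\pO(\rho^{tX}-\rho)\,u^{tX}u=-\lambda\int_\pO\rho u\,\bigl(J_tu^{-tX}-u^{tX}\bigr),
\]
where $J_t=1+t\dv_\Sigma X+O(t^2)$ is the tangential Jacobian of $\Phi_{tX}$. The trace of $u$ lies in $H^1(\pO)$, so $u^{\mp tX}=u\pm tX\cdot\nabla_\Sigma u+o(t)$ in $L^2(\pO)$. Comparing the terms of order $t$ gives
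\[
-\lambda^{-1}\dot Q_\rho(X;u,u)=\int_\Sigma\rho\dv_\Sigma(u^2X).
\]

\smallskip
\emph{Step 2: Comparison of annihilators.} A linear functional on $\R\times\operatorname{Sym}(E)$ has the form $(a,M)\mapsto ca+\operatorname{tr}(qM)$. Put $f=c+\operatorname{tr}(qP)$, which is continuous and lies in $H^1(\pO)$. The functional annihilates $\cR$ if and only if $f=0$ on $\Gamma$. By Step 1, it annihilates the range of $\V$ if and only if
\begin{equation}\label{eq:ann}
\int_\Sigma\rho\dv_\Sigma(fX)=0\qquad\text{for all }X\in\X(\Sigma).
\end{equation}
We show that these two conditions are equivalent.

Suppose $f=0$ on $\Gamma$, and let $f_\varepsilon=\operatorname{sign}(f)\max(|f|-\varepsilon,0)$. The field $f_\varepsilon X$ has compact support in the open set $\Sigma\setminus\Gamma$, where $\rho$ is locally a.e.\ constant. So \eqref{eq:ann} holds for $f_\varepsilon$. Since $f_\varepsilon\to f$ in $H^1(\pO)$, it holds for $f$.

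Conversely, assume \eqref{eq:ann}, and suppose $f(z)\ne0$ for some $z\in\Gamma$. Let $Y$ be any $C^2$ tangent field supported in a small neighbourhood of $z$ on which $|f|$ is bounded away from zero. Mollifying in a chart and extending, we find $X_n\in\X(\Sigma)$ whose restrictions converge to $Y/f$ in $H^1(\Sigma)$. Then $\dv_\Sigma(fX_n)\to\dv_\Sigma Y$ in $L^1$, so $\int_\Sigma\rho\dv_\Sigma Y=0$. Hence $\rho$ is a.e.\ constant near $z$, contradicting $z\in\Gamma$.
\end{proof}

\end{document}
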